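\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A Short Convergence Proof for Adam with Anisotropic Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starnes, Zhang, Reshniak, and Webster showed that Adam with anisotropic Gaussian smoothing (AGS-Adam) drives the gradient of a non-convex, $L$-smooth function to zero, almost surely and in mean square. This article gives a self-contained proof of their theorem in about a page. We evaluate the smoothed function at the point to which the stored momentum would carry the iterate. At that point a single Taylor expansion gives the descent inequality of stochastic gradient descent, up to summable errors. The argument never compares gradients under consecutive smoothing matrices, so one hypothesis of the theorem can be dropped. An explicit example shows that the stabilizing constant $\epsilon$ must be positive, as the original proof tacitly assumes. We also include brief proofs of the companion bounds for smoothed gradient descent and stochastic gradient descent.
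\end{abstract}

\section{Introduction}

Gradient descent (GD), stochastic gradient descent (SGD), and Adam~\cite{kingma} use only local information, so small ripples in the objective can stop them. Gaussian smoothing averages such ripples away. Starnes, Zhang, Reshniak, and Webster~\cite{ags} let the covariance of the Gaussian change at every step, and call the resulting methods AGS-GD, AGS-SGD, and AGS-Adam. Their strongest conclusion, which also has by far the longest proof, is the last-iterate convergence of AGS-Adam (Theorem 5.1 of~\cite{ags}). The purpose of this paper is to prove that theorem simply.

The problem is to minimize a function $f:\R^d\to\R$. In the stochastic setting, $f$ is accessed through differentiable functions $f_1,\dots,f_K$, with the index drawn uniformly and independently at each step. The unbiasedness and second moment assumptions of~\cite{ags} then read
\begin{equation}
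\label{eqn:stochastic}
    f(x)=\frac1K\sum_{k=1}^K f_k(x)
    \quad\text{and}\quad
    \frac1K\sum_{k=1}^K\|\nabla f_k(x)\|^2\leq\lambda
    \quad\text{for all }x\in\R^d.
\end{equation}
The individual gradients $\nabla f_k$ need not be Lipschitz.

Let $U$ have density $\pi^{-d/2}e^{-\|u\|^2}$, so that $U\sim N(0,\frac12I_d)$. For a symmetric matrix $\Sigma$, the $\Sigma$-Gaussian smoothing of a function $g$ is
\[
    g_\Sigma(x)=\E\big[g(x+\Sigma U)\big].
\]
We allow $\Sigma$ to be singular, and write $f_{k,\Sigma}$ for the smoothing of $f_k$.

Our main result is Theorem~\ref{thm:adam}. Its proof, in Appendix~\ref{app:adam}, uses only parts (a) and (b) of the elementary Lemma~\ref{lem:smoothing}. Sections~\ref{sec:gd} and~\ref{sec:sgd} treat the other three theorems of~\cite{ags} and are independent of it.

We end the introduction with notation. Vectors carry the Euclidean norm, matrices carry the operator norm, and $[K]=\{1,\dots,K\}$. Given smoothing matrices $(\Sigma_t)_{t\geq1}$ and iterates $(x_t)_{t\geq0}$, we set $\Sigma_0=0$ and
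\[
    F_t=f_{\Sigma_t},\qquad h_t=\nabla F_t(x_{t-1}).
\]
We let $B_t$ be any number with $|F_t(x)-F_{t-1}(x)|\leq B_t$ for all $x$. This is the quantity $B(\Sigma_t,\Sigma_{t-1})$ of~\cite{ags}. Finally, $\E_{t-1}$ denotes expectation conditional on the first $t-1$ sampled indices.

\subsection{Related Works}

The basic estimates for Gaussian smoothing are in~\cite{nesterov}; see also~\cite{berahas}. Isotropic smoothing with a varying radius is analyzed in~\cite{gsgd} for GD and in~\cite{gssgd} for SGD and Adam.

The Adam proofs in~\cite{ags,gssgd} adapt that of He, Liang, Liu, and Xu~\cite{he}, whose Theorem 11 is the unsmoothed result. The proof in~\cite{ags} first derives and unrolls a recursion for the correlation between the gradient and the normalized momentum (Lemma D.1 there). It then estimates the resulting double sums (Theorem D.2) and passes through an almost sure rate (Theorem D.3). It also imports Lemmas 16, 17, 18, and 21 and two summation inequalities from~\cite{he}. We know of no other proof of the theorem. Ours has no correlation recursion, double sums, intermediate rates, or imported lemmas.

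Other analyses of Adam address different statements. D\'efossez, Bottou, Bach, and Usunier~\cite{defossez} give a simple proof of a bound in expectation at a random iterate, with constant momentum. Barakat and Bianchi~\cite{barakat} prove almost sure convergence when the momentum parameter tends to one. Jin, Li, Yu, and Wang~\cite{jin} prove last-iterate convergence under a weaker noise assumption, for constant momentum and particular polynomial schedules.

Removing momentum by shifting the iterate is a known idea. The shift $x_t+\frac{\beta}{1-\beta}(x_t-x_{t-1})$ is used for the heavy ball method in~\cite{ghadimi} and for Adam in~\cite{chen,jin}. With step sizes $\eta_t$ and momentum parameters $\beta_t$, it leaves errors of order $|\eta_t-\eta_{t-1}|$ and $\eta_t|\beta_t-\beta_{t-1}|$. These need not be summable here, since the theorem allows $\eta_t=(2+(-1)^t)/t$ and arbitrary $\beta_t\in[0,\beta]$. We use instead the tail sums of step sizes with which Wang, Malladi, Wang, Lyu, and Li~\cite{wang} couple SGD with momentum to plain SGD over a finite horizon. Our contribution is to observe that this shift, applied to Adam's normalized momentum and to the changing functions $F_t$, proves the whole theorem.

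Two further ingredients are standard. We lag the preconditioner by one step, as in~\cite{he}. We pass to the last iterate by a truncated form of the classical argument for slowly varying sequences~\cite{alber,bertsekas}. Both steps are proved in full below.

\section{Background and preliminary results}

Throughout, $f$ has minimum value $f^*$ and is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Every $L$-smooth function $g$ satisfies Taylor's inequality
\begin{equation}
\label{eqn:taylor}
    |g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\leq\frac L2\|y-x\|^2.
\end{equation}
Everything we need about smoothing follows from the fact that $f_\Sigma$ is an average of translates of $f$.

\begin{lem}
\label{lem:smoothing}
Let $\Sigma\in\R^{d\times d}$ be symmetric.
\begin{enumerate}[(a)]
    \item $f_\Sigma$ is $L$-smooth, $f_\Sigma\geq f^*$, and $\|\nabla f_\Sigma-\nabla f\|\leq L\sqrt{d/2}\,\|\Sigma\|$.
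    \item Under~\eqref{eqn:stochastic}, $\frac1K\sum_k\nabla f_{k,\Sigma}=\nabla f_\Sigma$ and $\frac1K\sum_k\|\nabla f_{k,\Sigma}\|^2\leq\lambda$.
    \item $|f_\Sigma-f|\leq\frac L4\tr(\Sigma^2)\leq\frac{Ld}4\|\Sigma\|^2$. If $f$ is convex, then $f_\Sigma$ is convex and $f_\Sigma\geq f$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:background}. The gradient bound in Lemma 2.3 of~\cite{ags} involves $\|\Sigma\|^2\|\Sigma^{-1}\|$. The bound in (a) tends to zero with $\|\Sigma\|$, however badly conditioned $\Sigma$ is.

\section{Anisotropic Gaussian smoothing gradient descent}
\label{sec:gd}

AGS-GD is the iteration $x_t=x_{t-1}-\eta h_t$. We assume $0<\eta\leq1/L$, a restriction that the proofs in~\cite{ags} also use. We start with the convex case.

\begin{thm}
\label{thm:convex}
If $f$ is convex with minimizer $x_*$, then AGS-GD satisfies
\[
    f(x_T)-f^*\leq\frac{\|x_0-x_*\|^2}{2\eta T}
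    +\frac1T\sum_{t=1}^T\Big(\frac{Ld}4\|\Sigma_t\|^2+(t-1)B_t\Big).
\]
\end{thm}

This is Theorem 3.1 of~\cite{ags} with two slips corrected. The factor $1/\eta$ is lost in the last line of the proof there. Also, the double sum in that proof equals $\sum_t(t-1)B_t$, but is printed with its weights reversed.

\begin{thm}
\label{thm:nonconvex}
Without convexity, AGS-GD satisfies
\[
    \sum_{t=0}^T\|\nabla f(x_t)\|^2
    \leq\frac2\eta\big(f(x_0)-f^*\big)+\frac{L^2d}2\sum_{t=1}^T\|\Sigma_t\|^2.
\]
\end{thm}

Dividing by $T$ and using $\|\Sigma_t\|\|\Sigma_t^{-1}\|\geq1$ gives Theorem 3.2 of~\cite{ags}, without its terms in $B_t$. Both proofs are in Appendix~\ref{app:gd}. They are the standard potential~\cite{bansal} and biased gradient~\cite{ajalloeian} arguments.

\section{Anisotropic Gaussian smoothing stochastic gradient descent}
\label{sec:sgd}

AGS-SGD draws $k_t\sim\mathrm{Unif}([K])$ and sets $x_t=x_{t-1}-\eta_t\nabla f_{k_t,\Sigma_t}(x_{t-1})$, where $\eta_t>0$.

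\begin{thm}
\label{thm:sgd}
Under~\eqref{eqn:stochastic}, AGS-SGD satisfies
\[
    \sum_{t=1}^T\eta_t\E\|h_t\|^2
    \leq f(x_0)-f^*+\frac{L\lambda}2\sum_{t=1}^T\eta_t^2+\sum_{t=1}^TB_t.
\]
\end{thm}

Dividing by $\sum_{t\leq T}\eta_t$ gives Theorem 4.1 of~\cite{ags} without its term in $\|\Sigma_t^{-1}\|$. (The second moment bound is written there as $\lambda$ in the hypothesis and as $\lambda^2$ in the conclusion.) The proof, in Appendix~\ref{app:sgd}, is the usual telescoping argument for SGD~\cite{lan}. The next section reduces Adam to the same argument.

\section{Anisotropic Gaussian smoothing Adam}

\begin{algorithm}[tb]
    \caption{AGS-Adam~\cite{ags} (vector operations are coordinate-wise)}
    \label{alg:adam}
    \begin{algorithmic}[1]
        \Require $x_0\in\R^d$, $m_0=v_0=0$, a stabilizing constant $\epsilon$
        \Require sequences $\eta_t>0$, $0\leq\beta_t\leq\beta<1$, $\theta_t\in(0,1)$, and symmetric $\Sigma_t$
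        \For{$t=1,2,\dots$}
            \State $g_t=\nabla f_{k_t,\Sigma_t}(x_{t-1})$, where $k_t\sim\mathrm{Unif}([K])$
            \State $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$
            \State $v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2$
            \State $x_t=x_{t-1}-\eta_tm_t/\sqrt{v_t+\epsilon}$
        \EndFor
    \end{algorithmic}
\end{algorithm}

We now state the main result.

\begin{thm}
\label{thm:adam}
Let $f$ be $L$-smooth with minimum $f^*$, and assume~\eqref{eqn:stochastic}. Run Algorithm~\ref{alg:adam} with $\epsilon>0$. Suppose that $\eta_t=\Theta(\alpha_t)$ for a non-increasing positive sequence $(\alpha_t)$, that
\begin{equation}
\label{eqn:steps}
    \sum_{t=1}^\infty\eta_t=\infty,\qquad
    \sum_{t=1}^\infty\eta_t^2<\infty,\qquad
    \sum_{t=1}^\infty\eta_t(1-\theta_t)<\infty,
\end{equation}
and that
\begin{equation}
\label{eqn:schedule}
    \sum_{t=1}^\infty B_t<\infty,\qquad\|\Sigma_t\|\to0.
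\end{equation}
Then $\|\nabla f(x_t)\|^2\to0$ almost surely, and $\E\|\nabla f(x_t)\|^2\to0$.
\end{thm}

The proof is in Appendix~\ref{app:adam}. Its idea is that momentum present at time $t$ is applied with step size $\eta_t$, then $\beta_{t+1}\eta_{t+1}$, then $\beta_{t+1}\beta_{t+2}\eta_{t+2}$, and so on. We follow a shifted iterate that takes all of these steps at once. It stays within $O(\eta_t)$ of $x_t$ and, up to a summable error, is moved only by the newest stochastic gradient.

Theorem 5.1 of~\cite{ags} has the same conclusion under the additional hypothesis
\begin{equation}
\label{eqn:extra}
    \sup_x\|\nabla F_{t+1}(x)-\nabla F_t(x)\|\leq\widetilde M\eta_t.
\end{equation}
Without it, the theorem covers every schedule in which $\Sigma_t^2$ decreases to zero in the semidefinite order. Indeed, covariances of independent Gaussians add, so for $t\geq2$ we have $F_{t-1}=(F_t)_H$ with $H^2=\Sigma_{t-1}^2-\Sigma_t^2$. Lemma~\ref{lem:smoothing}(c) then allows $B_t=\frac L4\tr(\Sigma_{t-1}^2-\Sigma_t^2)$, whose sum telescopes. Such schedules can violate~\eqref{eqn:extra}. An example is $f(x)=-\cos x$ with $\eta_t=1/t$ and $\Sigma_t=1/n$ for $2^{n-1}\leq t<2^n$.

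The theorem also holds when $\Sigma_t$ is chosen from the past samples and~\eqref{eqn:schedule} holds almost surely. The one change needed is given after the proof.

The statement of the algorithm in~\cite{ags} lists $\epsilon\geq0$, but the proof there divides by $\epsilon$. The restriction to $\epsilon>0$ is necessary, even when the iterates are well defined.

\begin{prop}
\label{prop:epsilon}
For $\epsilon=0$ there is an instance with $d=K=1$ that satisfies~\eqref{eqn:extra} and all other hypotheses of Theorem~\ref{thm:adam}, in which $v_t>0$ for all $t\geq1$ and $|f'(x_t)|=1$ for all even $t$.
\end{prop}

The example is constructed at the end of Appendix~\ref{app:adam}.

\section{Conclusion}

After one change of variables, AGS-Adam obeys the descent inequality of SGD with three errors. Curvature contributes $O(\eta_t^2)$, the change in the preconditioner contributes $O(\eta_t(1-\theta_t))$, and the change in the smoothing matrix contributes $B_t$. The three summability hypotheses of the theorem control exactly these terms. Like the theorems of~\cite{ags}, our results concern exact smoothed gradients and do not include the error of a Monte Carlo approximation.

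\appendix

\section{Proofs of Background Results}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
The gradient of $f$ grows at most linearly, and under~\eqref{eqn:stochastic} each $\nabla f_k$ is bounded. By dominated convergence,
\[
    \nabla f_\Sigma(x)=\E\big[\nabla f(x+\Sigma U)\big]
    \quad\text{and}\quad
    \nabla f_{k,\Sigma}(x)=\E\big[\nabla f_k(x+\Sigma U)\big].
\]
Also $\E\|\Sigma U\|^2=\frac12\tr(\Sigma^2)\leq\frac d2\|\Sigma\|^2$.

(a) Averaging preserves lower bounds and Lipschitz constants, and
$\|\nabla f_\Sigma(x)-\nabla f(x)\|\leq L\,\E\|\Sigma U\|\leq L\sqrt{d/2}\,\|\Sigma\|$.

(b) The identity follows from linearity. For the inequality, average Jensen's bound $\|\nabla f_{k,\Sigma}(x)\|^2\leq\E\|\nabla f_k(x+\Sigma U)\|^2$ over $k$.

(c) Put $y=x+\Sigma U$ in~\eqref{eqn:taylor} and take expectations, using $\E U=0$. If $f$ is convex, then so is any average of its translates, and $f_\Sigma\geq f$ by Jensen's inequality.
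\end{proof}

\section{Proofs of AGS-GD}
\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By~\eqref{eqn:taylor} and $\eta\leq1/L$, we have $F_t(x_t)\leq F_t(x_{t-1})-\frac\eta2\|h_t\|^2$. Convexity of $F_t$ then gives
\begin{align*}
    F_t(x_t)&\leq F_t(x_*)+\langle h_t,x_{t-1}-x_*\rangle-\frac\eta2\|h_t\|^2\\
    &\leq f^*+\frac{Ld}4\|\Sigma_t\|^2+\frac{\|x_{t-1}-x_*\|^2-\|x_t-x_*\|^2}{2\eta}.
\end{align*}
Add $t-1$ copies of the inequality $F_t(x_t)\leq F_t(x_{t-1})\leq F_{t-1}(x_{t-1})+B_t$. This shows that $t(F_t(x_t)-f^*)+\|x_t-x_*\|^2/(2\eta)$ increases by at most $\frac{Ld}4\|\Sigma_t\|^2+(t-1)B_t$ at step $t$. Sum over $t$ and use $f\leq F_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
By~\eqref{eqn:taylor} and $\eta\leq1/L$, all $x,h\in\R^d$ satisfy
\[
    f(x-\eta h)\leq f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|h-\nabla f(x)\|^2.
\]
Apply this to $(x_{t-1},h_t)$ for $t=1,\dots,T$, and once more to $(x_T,\nabla f(x_T))$. Add the inequalities, then use $f\geq f^*$ and Lemma~\ref{lem:smoothing}(a).
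\end{proof}

\section{Proofs of AGS-SGD}
\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By~\eqref{eqn:taylor} for $F_t$, Lemma~\ref{lem:smoothing}(b), and $F_t\leq F_{t-1}+B_t$,
\[
    \E_{t-1}F_t(x_t)\leq F_{t-1}(x_{t-1})-\eta_t\|h_t\|^2+\frac{L\lambda}2\eta_t^2+B_t.
\]
Take expectations, sum over $t$, and use $F_T\geq f^*$.
\end{proof}

\section{Proofs of AGS-Adam}
\label{app:adam}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
All constants, including those in $O(\cdot)$, are deterministic and independent of $t$. Put
\[
    A_t=\diag(v_t+\epsilon)^{-1/2}\quad\text{and}\quad p_t=A_tm_t,
    \qquad\text{so that}\qquad x_t=x_{t-1}-\eta_tp_t.
\]

\emph{Step 1: bounds.}
By Lemma~\ref{lem:smoothing}(b), $\E_{t-1}g_t=h_t$, and $g_t$ and $h_t$ have norm at most $M=\sqrt{K\lambda}$. The updates of $m_t$ and $v_t$ are convex combinations, so $\|m_t\|\leq M$ and the entries of $v_t$ lie in $[0,M^2]$. Hence $p_t=O(1)$, and the diagonal entries of $A_t$ are at least $a=(M^2+\epsilon)^{-1/2}$. Since $v_t-v_{t-1}=(1-\theta_t)(g_t^2-v_{t-1})$ and $s\mapsto(s+\epsilon)^{-1/2}$ is Lipschitz on $[0,\infty)$, we also have $A_t-A_{t-1}=O(1-\theta_t)$. Therefore
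\begin{equation}
\label{eqn:direction}
\begin{split}
    p_t-\beta_tp_{t-1}
    &=A_{t-1}(m_t-\beta_tm_{t-1})+(A_t-A_{t-1})m_t\\
    &=(1-\beta_t)A_{t-1}g_t+O(1-\theta_t).
\end{split}
\end{equation}

\emph{Step 2: the shifted iterate.}
Define
\[
    w_t=\eta_t+\beta_{t+1}\eta_{t+1}+\beta_{t+1}\beta_{t+2}\eta_{t+2}+\cdots
    \quad\text{and}\quad
    z_t=x_t-\beta_{t+1}w_{t+1}p_t.
\]
Because $\eta_t=\Theta(\alpha_t)$ with $\alpha_t$ non-increasing, there is a $\kappa$ such that $\eta_s\leq\kappa\eta_t$ whenever $s\geq t$. Thus $\eta_t\leq w_t\leq\kappa\eta_t/(1-\beta)$. We have $z_0=x_0$ and, since $w_t=\eta_t+\beta_{t+1}w_{t+1}$,
\begin{equation}
\label{eqn:shift}
    z_{t-1}=x_{t-1}-w_t\beta_tp_{t-1},\qquad z_t=x_{t-1}-w_tp_t.
\end{equation}

\emph{Step 3: descent.}
Both points in~\eqref{eqn:shift} lie within $O(\eta_t)$ of $x_{t-1}$. Expand the $L$-smooth function $F_t$ about $x_{t-1}$ by~\eqref{eqn:taylor}, and then use~\eqref{eqn:direction}:
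\begin{align*}
    F_t(z_t)-F_t(z_{t-1})
    &=-w_t\langle h_t,p_t-\beta_tp_{t-1}\rangle+O(\eta_t^2)\\
    &=-(1-\beta_t)w_t\langle h_t,A_{t-1}g_t\rangle+O\big(\eta_t^2+\eta_t(1-\theta_t)\big).
\end{align*}
The quantities $h_t$, $A_{t-1}$, and $z_{t-1}$ are determined before $k_t$ is drawn. In particular, $\E_{t-1}\langle h_t,A_{t-1}g_t\rangle=\langle h_t,A_{t-1}h_t\rangle\geq a\|h_t\|^2$. Using $w_t\geq\eta_t$ and $F_t\leq F_{t-1}+B_t$, we obtain
\begin{equation}
\label{eqn:descent}
\begin{split}
    \E_{t-1}F_t(z_t)\leq{}&F_{t-1}(z_{t-1})-(1-\beta)a\,\eta_t\|h_t\|^2\\
    &+B_t+O\big(\eta_t^2+\eta_t(1-\theta_t)\big).
\end{split}
\end{equation}
The terms on the second line are summable by~\eqref{eqn:steps} and~\eqref{eqn:schedule}, and $F_t\geq f^*$. Taking expectations and telescoping gives $\E\sum_t\eta_t\|h_t\|^2<\infty$. Hence $\sum_t\eta_t\|h_t\|^2<\infty$ almost surely.

\emph{Step 4: the last iterate.}
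Fix an outcome for which this sum is finite, and let $r_t=\|\nabla f(x_t)\|$. By $L$-smoothness and Lemma~\ref{lem:smoothing}(a),
\begin{equation}
\label{eqn:slow}
    r_t-r_{t-1}=O(\eta_t)\to0
    \quad\text{and}\quad
    r_{t-1}-\|h_t\|=O(\|\Sigma_t\|)\to0.
\end{equation}
Given $\delta>0$, let $S=\{t:\|h_t\|>\delta\}$ and $s_t=\max(r_t,2\delta)$. Then $\sum_{t\in S}\eta_t<\infty$. As $\sum_t\eta_t=\infty$, infinitely many $t$ lie outside $S$.

For all large $t\notin S$, \eqref{eqn:slow} gives $s_{t-1}=s_t=2\delta$. For $t\in S$, it gives $s_t-s_{t-1}=O(\eta_t)$. So $\sum_t|s_t-s_{t-1}|<\infty$ and $(s_t)$ converges. Its limit is $2\delta$, because it takes that value infinitely often. Thus $\limsup_tr_t\leq2\delta$ for every $\delta>0$, and $r_t\to0$ almost surely.

Finally, $r_t^2\leq\lambda$ by~\eqref{eqn:stochastic}, so $\E[r_t^2]\to0$ by bounded convergence.
\end{proof}

\noindent\textbf{Remark (adaptive smoothing).}
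Suppose that $\Sigma_t$ and $B_t$ depend on $k_1,\dots,k_{t-1}$ and that~\eqref{eqn:schedule} holds almost surely. Inequality~\eqref{eqn:descent} is unchanged. Subtract $f^*$ from both sides and multiply by the indicator $I_t$ of the event $B_1+\dots+B_t\leq N$, which is determined before $k_t$ is drawn. Since $I_t\leq I_{t-1}$, $F_t-f^*\geq0$, and $\sum_tI_tB_t\leq N$, telescoping gives $\E\sum_tI_t\eta_t\|h_t\|^2<\infty$. Almost every outcome has $I_t=1$ for all $t$ once the integer $N$ is large enough. So $\sum_t\eta_t\|h_t\|^2<\infty$ almost surely, and Step 4 applies as written.

\begin{proof}[Proof of Proposition~\ref{prop:epsilon}]
Take $f(x)=-\cos x$ and $\Sigma_t=1/t$. Then $F_t=c_tf$, where $c_t=e^{-1/(4t^2)}$ satisfies $0.6<c_t^2<1$ and $c_{t+1}-c_t=O(t^{-3})$. So~\eqref{eqn:schedule} holds, and so does~\eqref{eqn:extra} whenever $\eta_t=\Theta(1/t)$. Let $\beta_t=0$ for odd $t$ and $\beta_t=\frac12$ for even $t$. We choose $\theta_t$ and $\eta_t$ to produce the orbit of period four
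\[
    (x_0,x_1,x_2,x_3,\dots)=(\tfrac\pi2,\,0,\,-\tfrac\pi2,\,0,\dots).
\]
Along this orbit,
\[
    (g_t)_{t\geq1}=(c_1,\,0,\,-c_3,\,0,\dots)
    \quad\text{and}\quad
    (m_t)_{t\geq1}=(c_1,\,\tfrac{c_1}2,\,-c_3,\,-\tfrac{c_3}2,\dots).
\]
Thus $|m_t|=\Theta(1)$, and $m_t$ has the sign of $x_{t-1}-x_t$. For $n,t\geq1$, set
\[
    v_{2n-1}=\frac1{2n^2},\qquad v_{2n}=\frac1{2(n+2)^2},\qquad
    1-\theta_t=\frac{v_t-v_{t-1}}{g_t^2-v_{t-1}},\qquad
    \eta_t=\frac{\pi\sqrt{v_t}}{2|m_t|}.
\]
Each $v_t$ lies strictly between $v_{t-1}$ and $g_t^2$, so $\theta_t\in(0,1)$. By construction, these sequences satisfy every update of Algorithm~\ref{alg:adam} with $\epsilon=0$. Moreover $\eta_t=\Theta(1/t)$, while $1-\theta_t$ is $O(t^{-3})$ for odd $t$ and $O(1/t)$ for even $t$. Hence~\eqref{eqn:steps} holds, and yet $|f'(x_t)|=1$ for every even $t$.
\end{proof}

\end{document}
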